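# Minimal Actuation of Linear-Threshold Network Dynamics with Finite-Precision Input Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, the fewest inputs with which an $n$-node linear-threshold network can be driven to every reference in a central cube of its state space. If the references must be asymptotically stable, $n$ inputs are necessary, so the data-driven designs of Wang, Duong-Tran, and Cortés require full actuation. If only convergence is required, far fewer inputs can suffice, provided the connectivity cancels the decay modulo feedback. We show that this proviso is necessary. Suppose the inputs are unconstrained, the input gains are integers of magnitude at most $2^L$, and the cube has relative side $\gamma\le 1/2$. Then the least number of inputs, over all networks and controllers, is

$$\Theta\Big(1+\frac{\log_+(n/L)}{\min\{L,\log(1/\gamma)\}}\Big).$$

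The upper bound comes from a pulse controller that reaches the reference in finite time. The lower bound holds for every time horizon and is uniform in the decay rate.

*Index Terms:* Linear-threshold networks; underactuated systems; fundamental limits; hysteresis.

## I. Introduction

Linear-threshold networks describe populations of units whose activity decays and saturates. In neural and social applications, the units usually far outnumber the signals available to influence them. Wang, Duong-Tran, and Cortés [1] recently derived data-based linear matrix inequalities (LMIs) whose solutions stabilize such a network at any interior reference. They left controllers beyond time-invariant ones as future work. This paper asks how much actuation such controllers, or any others, can save.

*Literature review:* Equilibria, stability, and selective inhibition of linear-threshold networks are analyzed in [2]. The work [3] gives LMI conditions for integral control of the outputs of contracting networks. On controllability, [4] shows that one input can control continuous-time tanh networks without decay, and [5] studies steering by constant and step inputs. The work [6] finds best- and worst-case numbers of control nodes for Leaky-ReLU networks, the best case being one. These controllability results concern visiting a target. A reference must also be held, which is a much stronger requirement.

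The mechanism we use has several precedents. Feedback that cancels decay underlies neural integrator models [7]. With one input and $\alpha=0$, our normal form is a family of stop operators, whose reachable memory states are classical [8]. Wall friction is used in [9] to position many particles with a shared input. Selecting one saturating element through shared lines is the principle of magnetic core memories and switches [10], [11]. Our obstruction to stability is of the type identified by Brockett [12]. The lower bound borrows volume-based peeling from outlier removal [13] and random sparsification from Maurey's method [14]. To our knowledge, no earlier work gives matching bounds on the number of inputs needed for convergence to a cube of references.

*Statement of Contributions:* We first show that convergence to a cube of references forces an algebraic condition, which we call neutrality. Asymptotic stability of all these references further forces the input matrix to have rank $n$. We then construct underactuated neutral networks, and a controller that reaches every reference in the cube in finite time. For a cube of fixed relative side less than one, $O(\log n)$ inputs with gains $\pm1$ suffice, and the error never exceeds its initial value by more than the saturation level.

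Our main contribution is the converse. If a network with $m$ inputs and $L$-bit gains can be driven to every reference in the central cube of relative side $\gamma$, then

$$n\le C^m\gamma^{-m-16}L$$

for an absolute constant $C$. Together with the constructions, this yields the formula in the abstract. For neutral networks with one input, we also find the exact critical size of the cube.

*Notation:* We write $\log$ for the binary logarithm and $\log_+x=\max\{\log x,0\}$. The rows of $B$ are $b_1^\top,\dots,b_n^\top$, and $\operatorname{col}$ stacks matrices vertically. The maps $[\cdot]_0^s$ and $\operatorname{sat}$ clip each entry to $[0,s]$ and $[-1,1]$, respectively, and $\varphi(x)=x-\operatorname{sat}(x)$. Besides the inequalities of Markov, Hoeffding, and Kolmogorov, we use three standard facts, cf. [15].

- **(F1)** Any subset of the unit ball of a normed space of dimension at most $m$ contains an $\varepsilon$-net with at most $(1+2/\varepsilon)^m$ points.
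- **(F2)** The points of $\mathbb R^d$ have at most $(H+1)^d$ membership patterns with respect to $H$ given closed half-spaces.
- **(F3)** A Hamming ball of radius $N/8$ in $\{\pm1\}^N$ has at most $2^{0.55N}$ elements.

## II. Problem Formulation

As in [1], the network evolves according to

$$x(t+1)=\alpha x(t)+[Wx(t)+Bu(t)]_0^s,\tag{1}$$

where $\alpha\in(0,1)$, $s>0$, $W\in\mathbb R^{n\times n}$, and $B\in\mathbb R^{n\times m}$. The input $u(t)\in\mathbb R^m$ is unconstrained. Put $h=1-\alpha$. The state space is the invariant cube $\mathcal X=[0,s/h]^n$. For $\gamma\in(0,1)$, let $\mathcal R_\gamma$ be the closed concentric cube of side $\gamma s/h$.

A reference $r$ is *attainable* if, from every $x(0)\in\mathcal X$, some input sequence gives $x(t)\to r$. A set is attainable if all its points are.

A reference $r$ is *stabilizable* if, for each $\varepsilon>0$ and each $x(0)$ close enough to $r$, some input sequence gives $x(t)\to r$ and $\sup_t\|x(t)-r\|_\infty\le\varepsilon$.

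Both notions allow arbitrary input sequences. Negative results about them therefore apply to nonlinear, dynamic, and time-varying controllers, even those that know the model.

We say that $B$ has *$L$-bit gains*, for an integer $L\ge1$, if its entries are integers of magnitude at most $2^L$. Since inputs can be rescaled, this restricts precision and not strength. Some restriction is needed, because one input with arbitrary real gains can suffice (Proposition 5.2).

**Problem 1.** Given $n,L,\gamma,\alpha,s$, find the least $m$, denoted $m^\star$, such that $\mathcal R_\gamma$ is attainable for some real $W$ and some $B\in\mathbb R^{n\times m}$ with $L$-bit gains.

Thus $m^\star$ is a best-case count over networks. Our controller can be computed from the same data as those in [1], because exact data satisfying [1, Assumption 1] determine $W$ and $B$ through [1, eq. (7)].

## III. Neutral Networks and the Limits of Stabilization

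Call the network *neutral* if $W=hI_n+BK$ for some matrix $K$. The feed-forward design of [1] imposes this condition through its equation (23). The next result shows that no other design can avoid it.

**Lemma 3.1** *(Neutrality is necessary):* If the network is not neutral, the interior points of $\mathcal X$ that are limits of trajectories lie in a proper subspace of $\mathbb R^n$. In particular, $\mathcal R_\gamma$ is attainable only for neutral networks.

*Proof:* Suppose $x(t)\to r$ with $r$ interior. Then $x(t+1)-\alpha x(t)\to hr\in(0,s)^n$, so the threshold is eventually inactive. From then on, $x(t+1)-\alpha x(t)-Wx(t)\in\operatorname{image}(B)$. In the limit, $(hI_n-W)r\in\operatorname{image}(B)$. This condition defines a subspace, which equals $\mathbb R^n$ exactly when the network is neutral. ∎

For a neutral network, set

$$y=\frac{2h}{s}x-\mathbf 1,\qquad \rho=\frac{2h}{s}r-\mathbf 1,\qquad v=\frac2s(u+Kx).$$

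Then $\mathcal X$ becomes $[-1,1]^n$, $\mathcal R_\gamma$ becomes $[-\gamma,\gamma]^n$, and (1) becomes

$$y_i(t+1)=f\big(y_i(t),b_i^\top v(t)\big),\tag{2}$$

where

$$f(y,a)=\alpha y+h\operatorname{sat}(y+a)=y+ha-h\varphi(y+a).\tag{3}$$

A step of a node is *saturated* if $|y+a|>1$. The map $f(\cdot,a)$ has slope $\alpha$ where $|y+a|>1$ and slope $1$ where $|y+a|<1$. It is therefore increasing and 1-Lipschitz.

**Proposition 3.2** *(Stabilization requires full actuation):* If $\operatorname{rank}B=n$, every reference is stabilizable. If $\operatorname{rank}B<n$, the stabilizable interior references lie in a proper subspace.

Moreover, let the network be neutral with $\operatorname{rank}B<n$, and let $r\in\mathcal R_\gamma$. There are initial states arbitrarily close to $r$ from which every trajectory converging to $r$ satisfies

$$\sup_t\|x(t)-r\|_\infty\ge(1-\gamma)s/4.\tag{4}$$

*Proof:* If $\operatorname{rank}B=n$, solving $Bu=hr-Wx$ gives $x(t+1)-r=\alpha(x(t)-r)$. For the remaining claims, Lemma 3.1 reduces matters to (4), since every interior point belongs to some $\mathcal R_\gamma$.

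Choose $c\ne0$ with $c^\top B=0$, and $y(0)$ near $\rho$ with $c^\top y(0)\ne c^\top\rho$. By (3), $c^\top y$ is constant while no node saturates. A trajectory converging to $\rho$ must therefore contain a saturated step of some node $i$. At that step, $e=y_i-\rho_i$ satisfies

$$e(t+1)-\alpha e(t)=h(\pm1-\rho_i).$$

Hence $\sup_t|e(t)|\ge h(1-\gamma)/2$, which gives (4). ∎

The LMIs of [1, Theorems 4.4 and 5.4] do not depend on $r$, and they certify asymptotic stability of every interior reference. For exact data satisfying [1, Assumption 1], they can therefore be feasible only if $\operatorname{rank}B=n$. No other controller can give the same guarantee with fewer inputs.

## IV. Regulation with Few Inputs

We now ask only for convergence. The idea is to apply inputs that sum to zero. Nodes that stay unsaturated return to where they started, while a node that saturates is displaced.

### A. Pulse-based controller

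For $\mu\in(0,1)$, call $B$ *$\mu$-addressable* if there are $w_1,\dots,w_n\in\mathbb R^m$ with

$$b_j^\top w_j=1,\qquad |b_i^\top w_j|\le\mu\quad\text{for all } i<j.\tag{5}$$

Call it *strongly $\mu$-addressable* if the inequality can be met for all $i\ne j$. Each $w_j$ can be found by linear programming.

Assume $\mu<(1-\gamma)/(1+\gamma)$, and put

$$\kappa=\frac{1-\gamma}{\mu}-1-\gamma>0,\qquad k=\lceil1/\mu\rceil.$$

A *cycle for node $j$* lasts $k+1$ steps. At its start, the controller computes

$$\sigma=\operatorname{sign}(\rho_j-y_j),\qquad\Delta=\min\{|\rho_j-y_j|,h\kappa\},\qquad\lambda=1+\sigma y_j+\Delta/h,$$

with $\operatorname{sign}(0)=0$. It applies $v=-\sigma\lambda w_j$ for one step, and then $v=\sigma\lambda w_j/k$ for $k$ steps. A *round* consists of the cycles for $j=1,\dots,n$, in this order. The controller repeats rounds forever, with physical input $u=\frac s2v-Kx$.

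**Lemma 4.1** *(Effect of one cycle):* Let $\rho\in[-\gamma,\gamma]^n$. A cycle for node $j$ decreases $|y_j-\rho_j|$ by $\Delta$. It does not increase $|y_i-\rho_i|$ for any $i$ with $|b_i^\top w_j|\le\mu$. During the cycle, none of these errors exceeds its starting value by more than $2h$.

*Proof:* If $\sigma=0$, the state does not move. By symmetry, assume $\sigma=1$. Then $y_j<\gamma$, so

$$0\le\lambda\le1+\gamma+\kappa=(1-\gamma)/\mu.$$

Since $y_j-\lambda<-1$, the first step takes node $j$ to $\alpha y_j-h=y_j+\Delta-h\lambda$. We claim that after $l\le k$ further steps its state is

$$y_j+\Delta-h\lambda(1-l/k).$$

This value lies in $[-1,\gamma]$, and $0\le\lambda/k\le1-\gamma$. The next step is thus unsaturated, and the claim follows by induction. The node ends at $y_j+\Delta$ and stays in $[y_j-2h,\rho_j]$ throughout.

For node $i$, put $a=\lambda b_i^\top w_j$, so that $|a|\le1-\gamma$. Suppose first that the node starts at $\rho_i$. By induction, the successive arguments of $\operatorname{sat}$ are $\rho_i-a$ and

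$$\rho_i+a\big(1/k-h(1-l/k)\big),\qquad 0\le l<k.$$

All of them lie in $[-1,1]$. The node therefore stays within $h$ of $\rho_i$ and ends at $\rho_i$. For any other starting value, compare with this trajectory and use that $f(\cdot,a)$ is 1-Lipschitz. ∎

**Theorem 4.2** *(Finite-time regulation):* Let the network be neutral, and let $B$ be $\mu$-addressable with $\mu<(1-\gamma)/(1+\gamma)$. Put $\tau=\lceil2/(h\kappa)\rceil$. For every $r\in\mathcal R_\gamma$ and $x(0)\in\mathcal X$, the state reaches $r$ within $n\tau$ rounds and remains there.

If $B$ is strongly $\mu$-addressable and the $w_j$ are chosen accordingly, then $\tau$ rounds suffice, and

$$\|x(t)-r\|_\infty\le\|x(0)-r\|_\infty+s\quad\text{for all }t.\tag{6}$$

*Proof:* Suppose nodes $1,\dots,j-1$ are on target at the start of a round. By (5) and Lemma 4.1, they are on target at the start of every later cycle, and their own cycles apply $v=0$. Cycles for nodes after $j$ do not increase the error of node $j$. Its own cycle reduces that error by $h\kappa$ or to zero. Node $j$ is thus on target after $\tau$ more rounds, and induction proves the first claim.

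In the strong case, no complete cycle increases any error, so all nodes converge in parallel. The excursion $2h$ of Lemma 4.1 equals $s$ in the original coordinates, which gives (6). ∎

For fixed $\gamma$ and $\operatorname{rank}B<n$, inequality (4) shows that the additive term in (6) has the optimal order. It is a fraction $1-\alpha$ of the side of $\mathcal X$.

**Remark 4.3** *(Disturbances):* In the strong case, add a disturbance with $\|\omega(t)\|_\infty\le\bar\omega$ inside the threshold in (1). A small change of $W$ is such a disturbance. Each step of (2) changes by at most $2h\bar\omega/s$. With $\beta=2hn(k+1)\bar\omega/s$, Lemma 4.1 shows that a round takes an error $|y_j-\rho_j|=e$ to at most $\max\{e+\beta-h\kappa,\beta\}$. If $\beta<h\kappa$, then eventually $\|x-r\|_\infty\le n(k+1)\bar\omega$ at the end of every round. □

### B. Design of input matrices

**Lemma 4.4** *(Addressable integer matrices):*

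1. Let $n\ge2$ and $m\ge6\mu^{-2}\ln n$. A uniformly random $B\in\{\pm1\}^{n\times m}$ is strongly $\mu$-addressable with probability at least $1-1/n$.
2. For integers $q\ge16$ and $d\ge1$, there is a strongly $(1-\frac1{2q^2})$-addressable matrix with $2d+1$ columns, at least $q^{d/4}$ rows, and entries in $\{1,\dots,q^2\}$.
3. If $B_0$ is strongly $\mu$-addressable and $k=\lceil1/\mu\rceil$, then $\operatorname{col}\{B_0,kB_0,\dots,k^{p-1}B_0\}$ is $\mu$-addressable for every $p\ge1$.

*Proof:* For 1), take $w_j=b_j/m$. For $i\ne j$, Hoeffding's inequality bounds the probability of $|b_i^\top w_j|>\mu$ by $2e^{-\mu^2m/2}\le2n^{-3}$. Sum over the $\binom n2$ pairs.

For 2), greedily select words $a\in\{1,\dots,q\}^d$ that pairwise differ in at least $d/2$ positions. Each selection excludes at most $2^dq^{d/2}$ words, so we obtain at least $(\sqrt q/2)^d\ge q^{d/4}$ of them. Assign to $a$ the row $(1,a_1,\dots,a_d,a_1^2,\dots,a_d^2)$. For a selected word $a'$, the quantity

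$$1-\frac{\|a-a'\|_2^2}{dq^2}$$

is a linear function of this row. It equals $1$ at $a=a'$ and lies in $[0,1-\frac1{2q^2}]$ at the other selected words.

For 3), use $w_j/k^l$ for row $j$ of the block $k^lB_0$. Its products with rows of earlier blocks have magnitude at most $1/k\le\mu$. ∎

## V. Lower Bounds on the Number of Inputs

A controller may act for arbitrarily long, so counting input sequences gives no bound by itself. We instead show that a large network contains clusters of nearly identical nodes, and that some cluster always forgets all but a bounded part of the input history. That part is too simple to produce every pattern on the cluster.

### A. Constraints from linear dependencies

**Lemma 5.1** *(Invariant half-spaces):* Let $\mathcal R_\gamma$ be attainable, and let $c\ne0$ satisfy $c^\top B=0$. If $c_{\min}$ is the smallest nonzero $|c_i|$, then

$$\gamma\le1-2c_{\min}/\|c\|_1.$$

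In particular, the rows of $B$ are nonzero and distinct.

*Proof:* By Lemma 3.1 we may use (2). Write a step as $y\mapsto\alpha y+hy'$ with $y'=\operatorname{sat}(y+Bv)$. Suppose $c^\top y'>c^\top y=c^\top(y+Bv)$. Then some $i$ has $c_i\big(y_i'-(y+Bv)_i\big)>0$, which forces $y_i'=-\operatorname{sign}(c_i)$. Hence, in all cases,

$$c^\top y'\le\max\{c^\top y,\ \|c\|_1-2c_{\min}\}.$$

The set of states with $c^\top y\le\|c\|_1-2c_{\min}$ is therefore closed, nonempty, and invariant. It must contain the attainable point $\gamma\operatorname{sign}(c)$, which proves the inequality. A zero row or two equal rows would give $\gamma\le0$. ∎

This already shows that the threshold in Theorem 4.2 cannot be raised.

**Proposition 5.2** *(Exact threshold for one input):* Consider a neutral network with $m=1$, $n\ge2$, and $0<|b_1|\le\dots\le|b_n|$. Put $\mu=\max_i|b_i|/|b_{i+1}|$. Then $\mathcal R_\gamma$ is attainable if $\gamma<\frac{1-\mu}{1+\mu}$, and is not attainable if $\gamma>\frac{1-\mu}{1+\mu}$.

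*Proof:* For the first claim, apply Theorem 4.2 with $w_j=1/b_j$. For the second, take a maximizing index $i$ and apply Lemma 5.1 with $c_i=1/b_i$, $c_{i+1}=-1/b_{i+1}$, and all other entries zero. ∎

### B. Geometry of the input matrix

Let $A(B)$ be the largest number of rows of $B$ that form a $\frac12$-addressable matrix in some order. Precision enters our main bound only through this quantity.

**Lemma 5.3** *(Precision limits addressability):* If $B$ has $L$-bit gains, then $A(B)\le32^mL$.

*Proof:* Let $b_1,\dots,b_A$ satisfy (5) with $\mu=1/2$, and put $D_j=\operatorname{conv}\{\pm b_1,\dots,\pm b_j\}$. Suppose $D_{j-1}$ and $D_j$ have the same dimension $d$. The functional $w_j^\top$ is at most $1/2$ on $D_{j-1}$, and at least $5/8$ on $\frac34b_j+\frac14D_{j-1}$. These are thus disjoint subsets of $D_j$, so

$$\operatorname{vol}_dD_j\ge(1+4^{-d})\operatorname{vol}_dD_{j-1}\ge2^{4^{-m}}\operatorname{vol}_dD_{j-1}.$$

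Independent integer vectors have Gram determinant at least one, and every row has Euclidean length at most $2^L\sqrt m$. Every $d$-dimensional $D_j$ therefore satisfies

$$2^d/d!\le\operatorname{vol}_dD_j\le(2^{L+1}\sqrt m)^d.$$

The ratio of these bounds is at most $(m^{3/2}2^L)^m\le2^{2m^2L}$. Each dimension $d\in\{1,\dots,m\}$ thus occurs for at most $1+2m^24^mL$ indices, and $A\le3m^34^mL\le32^mL$. ∎

We now fix constants that depend only on $m$ and $\gamma$:

$$\begin{gathered}J=17^m,\qquad E=\lceil J\ln(8/\gamma)\rceil,\qquad\delta=2^{-12}\gamma,\qquad\eta_0=2^{-16}\gamma^2/E,\\ P=\lceil9E/\eta_0\rceil,\qquad Q=\lceil4P/\gamma\rceil,\qquad g=6Q+1,\qquad N=g^5.\end{gathered}\tag{7}$$

**Lemma 5.4** *(Clusters):* Suppose $B$ has no zero row and $n>A(B)N(5/\delta)^m$. Then there are a seminorm $\|\cdot\|$ on $\mathbb R^m$ and at most $J$ disjoint sets of $N$ nodes, called *clusters*, such that for every $v\in\mathbb R^m$:

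- **(a)** $|b_i^\top v|\le\|v\|$ and $|(b_i-b_j)^\top v|\le\delta\|v\|$ whenever $i,j$ belong to the same cluster;
- **(b)** in some cluster, every node satisfies $|b_i^\top v|\ge\|v\|/4$.

*Proof:* Put $N_0=N(5/\delta)^m$, and start with the set $U$ of all nodes. Suppose some $v$ has $\max_{i\in U}|b_i^\top v|=1$, while fewer than $N_0$ nodes of $U$ satisfy $|b_i^\top v|\ge1/2$. Delete those nodes from $U$, and record one that attains the maximum. Repeat as long as possible.

In reverse order, the recorded rows are $\frac12$-addressable. There are thus at most $A(B)$ deletion steps, and the final set $U$ is nonempty.

Define $\|v\|=\max_{i\in U}|b_i^\top v|$. This is a norm on the span $F$ of the rows in $U$, and these rows lie in its dual unit ball. By orthogonal projection onto $F$ and scaling, it suffices to consider unit vectors $v\in F$. By (F1), we can partition $U$ into at most $(5/\delta)^m$ cells whose rows have dual diameter at most $\delta$. Also, the unit sphere of $F$ has a $\frac18$-net with at most $J$ points.

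For each net point $v_0$, the stopping rule gives at least $N_0$ nodes of $U$ with $|b_i^\top v_0|\ge1/2$. Select a cell containing at least $N$ of them. From each distinct selected cell, keep any $N$ nodes as a cluster. Property (a) is immediate. If $\|v-v_0\|\le1/8$, every node in the cell selected for $v_0$ satisfies

$$|b_i^\top v|\ge\tfrac12-\delta-\tfrac18\ge\tfrac14.$$

This proves (b). ∎

### C. Memory of the clusters

In this subsection, we consider (2) with the clusters and seminorm of Lemma 5.4. Given an input sequence, call a time $t$ *large* if $\|v(t)\|>8$, and *small* otherwise. For an interval $I$ of times, put

$$V(I)=h\sum_{t\in I,\ t\text{ small}}v(t).$$

Call $I$ an *epoch* if it has at most $2/h$ large times and $\|V(I')\|\le128$ for every subinterval $I'$. An epoch can be arbitrarily long.

**Lemma 5.5** *(Some cluster forgets):* Let $y$ solve (2) on $[0,T]$ with $y(0)=0$. There are a cluster $S$ and a time $t_0$ with two properties:

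- the interval $[t_0,T)$ splits into at most $E$ consecutive epochs;
- the solution $\tilde y$ with the same input and $\tilde y(t_0)=0$ satisfies $|y_i(T)-\tilde y_i(T)|\le\gamma/8$ for all $i\in S$.

*Proof:* Call an interval $I$ *complete* if it has at least $1/h$ large times or $\|V(I)\|\ge56$. Starting from $[0,T)$, repeatedly cut off the shortest complete final segment of what remains, until none exists.

Each piece, including the remainder, has at most $\lceil1/h\rceil\le2/h$ large times. Its final segments satisfy $\|V\|\le56+8h\le64$. Every subinterval is a difference of two final segments, so each piece is an epoch. If there are fewer than $E$ complete pieces, take $t_0=0$ and any cluster. Otherwise, let $[t_0,T)$ consist of the last $E$ pieces.

For each complete piece $I$, we find numbers $\nu_S(I)\ge0$ with $\sum_S\nu_S(I)\ge1/h$ and the following property. Every node of cluster $S$ has at least $\nu_S(I)$ saturated steps during $I$, whatever its starting state in $[-1,1]$.

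*Case 1: $I$ has at least $1/h$ large times.* At each of them, (b) gives a cluster on which $|b_i^\top v(t)|>2$, so all its nodes saturate. Credit that time to that cluster.

*Case 2: $\|V(I)\|\ge56$.* By (b), some cluster $S$ has $|b_i^\top V(I)|\ge14$ for all $i\in S$. The net change of $y_i$ over $I$ has magnitude at most $2$. Each large time moves $y_i$ by at most $2h$, for a total of at most $4$. Summing (3) over the small times therefore gives

$$h\,\Big|\sum_{t\in I,\ t\text{ small}}\varphi\big(y_i(t)+b_i^\top v(t)\big)\Big|\ge14-2-4=8.$$

By (a), each summand has magnitude at most $|b_i^\top v(t)|\le8$. At least $1/h$ summands are thus nonzero. Take $\nu_S(I)=1/h$, and zero for the other clusters.

Sum over the $E$ pieces. Since there are at most $J$ clusters, in some cluster every node has at least $E/(hJ)$ saturated steps during $[t_0,T)$, from every starting state. For such a node, the map $y_i(t_0)\mapsto y_i(T)$ is continuous and piecewise linear on $[-1,1]$. By the chain rule, its slopes are at most

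$$\alpha^{E/(hJ)}\le e^{-E/J}\le\gamma/8.$$

Since $|y_i(t_0)|\le1$, the result follows. ∎

**Lemma 5.6** *(Few epochs miss a pattern):* For each cluster $S$, there is $\sigma\in\{\pm1\}^S$ such that no input consisting of at most $E$ epochs leads from $y=0$ to a state with $\sigma_iy_i\ge3\gamma/4$ for all $i\in S$.

*Proof:* Call $\sigma$ *realized* if such an input exists. We show that fewer than $2^N$ patterns are realized. Fix a realized $\sigma$, together with its input and its trajectory $y$.

*Step 1: a sparse surrogate.* Fix a row $\bar b$ of the cluster, and put $d_i=b_i-\bar b$ and $\eta=\max\{h,\eta_0\}\le1$. For the large times $t$, draw independent $\xi_t\in\{0,1\}$ with mean $h/\eta$. Write $G_{i,t}(z)=\operatorname{sat}(z+b_i^\top v(t))-z$, so that the true update is $y_i\leftarrow y_i+hG_{i,t}(y_i)$.

For $i\in S$, start from $z_i=0$ and apply these updates in chronological order:

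- **(U1)** at a small time $t$, $\;z_i\leftarrow f(z_i,\bar b^\top v(t))$;
- **(U2)** at a large time $t$, $\;z_i\leftarrow z_i+\eta\xi_tG_{i,t}(z_i)$;
- **(U3)** after each epoch $I$, $\;z_i\leftarrow z_i+d_i^\top V(I)$, with $y_i$ unchanged.

Each update changes the error $e=y_i-z_i$ according to

$$e\leftarrow\theta e+(1-\theta)\epsilon+\zeta,\qquad\theta\in[0,1],$$

with the values below. Here $\vartheta\in[0,1]$ is a difference quotient of $\varphi$ in (U1), and of $-G_{i,t}$ in (U2).

| Update | $\theta$ | $\epsilon$ | $\zeta$ |
|---|---|---|---|
| (U1) | $1-h\vartheta$ | $-d_i^\top v(t)$ | $h\,d_i^\top v(t)$ |
| (U2) | $1-\eta\xi_t\vartheta$ | $0$ | $(h-\eta\xi_t)\,G_{i,t}(y_i(t))$ |
| (U3) | $1$ | $0$ | $-d_i^\top V(I)$ |

Let $Z$ be the running sum of the terms $\zeta$. An update replaces $e-Z$ by the convex combination $\theta(e-Z)+(1-\theta)(\epsilon-Z)$. Since $|\epsilon|\le8\delta$ by (a), induction gives $|e|\le8\delta+2\max|Z|$ throughout.

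The contributions of (U1) and (U3) to $Z$ cancel over each finished epoch. Within an epoch, they add up to at most $128\delta$ in magnitude. Let $M_i$ be the running sum of the contributions of (U2). Then

$$|e|\le264\delta+2\max|M_i|\le\gamma/8+2\max|M_i|.\tag{8}$$

*Step 2: choice of the sample.* The trajectory $y$ is deterministic, so the increments of $M_i$ are independent and centered. Since $|G_{i,t}(y_i(t))|\le2$, each has variance at most $4h(\eta-h)\le4h\eta_0$. There are at most $2E/h$ of them. Kolmogorov's inequality gives

$$\Pr\big(\max|M_i|>\gamma/16\big)\le\frac{8E\eta_0}{(\gamma/16)^2}=\frac1{32}.$$

Call node $i$ *bad* if this event occurs, and *good* otherwise. By Markov's inequality, more than $N/8$ nodes are bad with probability at most $1/4$. Likewise, $\sum_t\xi_t$ has mean at most $2E/\eta_0$, so it exceeds $8E/\eta_0$ with probability at most $1/4$. Fix an outcome for which neither happens.

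By (8), each good node has $|y_i-z_i|\le\gamma/4$ throughout. In particular, $|z_i|\le2$ throughout, and $\sigma_iz_i\ge\gamma/2$ at the end.

*Step 3: discretization.* The only updates that depend on $i$ are (U2) with $\xi_t=1$ and (U3). There are at most $8E/\eta_0+E\le P$ of them, and the last update is among them. Merge each one with the node-independent updates just before it, and pad with identity maps. The surrogate takes the form

$$z_i\leftarrow\Phi_p(z_i,a_{p,i}),\qquad p=1,\dots,P.$$

Here $\Phi_p$ is independent of $i$ and 1-Lipschitz in each argument. The number $a_{p,i}$ is $b_i^\top v(t)$, $d_i^\top V(I)$, or zero, so it is an affine function of $b_i$. For good nodes, clipping $a_{p,i}$ to $[-3,3]$ has no effect, because $|z_i|\le2$ in (U2) and $|a_{p,i}|\le128\delta$ in (U3).

Let $\Gamma=\frac1Q\mathbb Z\cap[-3,3]$, which has $g$ elements. Let $\pi$ round each real number to the nearest point of $\Gamma$, with ties rounded up. Starting from zero, define

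$$\hat z_i\leftarrow\pi\big(\Phi_p(\hat z_i,\pi(a_{p,i}))\big).$$

The map $\pi$ is within $1/(2Q)$ of clipping to $[-3,3]$. For a good node, each step thus increases $|\hat z_i-z_i|$ by at most $1/Q$. The final difference is at most $P/Q\le\gamma/4$, so $\hat z_i$ has sign $\sigma_i$. Hence $\sigma$ is within Hamming distance $N/8$ of the sign pattern of $\hat z$, where zero counts as positive.

*Step 4: counting.* Each rounded step is specified by a table $\Gamma^2\to\Gamma$ and the vector $(\pi(a_{p,i}))_{i\in S}$. There are $g^{g^2}$ tables. The vector is determined by which of $N(g-1)$ fixed half-spaces of $\mathbb R^{m+1}$ contain the coefficients of the affine function. By (F2), it takes at most $(Ng)^{m+1}=g^{6(m+1)}$ values.

By (F3), and because $P,\ m+1,\ \log g\le g$, the logarithm of the number of realized patterns is at most

$$P\big(g^2+6(m+1)\big)\log g+0.55N\le2g^4+0.55N<N.$$

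Some pattern is therefore not realized. ∎

### D. Minimal number of inputs

**Theorem 5.7** *(Bound for all controllers):* There is an absolute constant $C_0$ with the following property. For any $\alpha,\gamma\in(0,1)$, any $s>0$, and any real $W$ and $B$, if $\mathcal R_\gamma$ is attainable, then

$$n\le C_0^m\,\gamma^{-m-16}A(B).$$

If in addition $B$ has $L$-bit gains, then

$$n\le(32C_0)^m\,\gamma^{-m-16}L.\tag{9}$$

*Proof:* By Lemmas 3.1 and 5.1, the network is neutral and $B$ has no zero row. Suppose $n>A(B)N(5/\delta)^m$, and take the clusters of Lemma 5.4. On each cluster, set $\rho_i=\gamma\sigma_i$, with $\sigma$ from Lemma 5.6. Set $\rho_i=0$ elsewhere.

Since $\rho$ is attainable, some input leads from $y(0)=0$ to a state with $\|y(T)-\rho\|_\infty\le\gamma/8$. Lemma 5.5 then gives a cluster, and an input of at most $E$ epochs, that leads from zero to $\sigma_i\tilde y_i(T)\ge3\gamma/4$ on that cluster. This contradicts Lemma 5.6.

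Hence $n\le A(B)N(5/\delta)^m$. From (7), $g=O(E^2\gamma^{-3})$, so

$$N=O\big(17^{10m}\gamma^{-15}\ln^{10}(8/\gamma)\big)=O\big(17^{10m}\gamma^{-16}\big).$$

This proves the first bound, and Lemma 5.3 gives (9). ∎

We can now solve Problem 1 up to constant factors.

**Theorem 5.8** *(Minimal actuation):* For all integers $n,L\ge1$ and all $\alpha\in(0,1)$, $s>0$, and $\gamma\in(0,1/2]$,

$$m^\star=\Theta\Big(1+\frac{\log_+(n/L)}{\min\{L,\log(1/\gamma)\}}\Big),$$

with absolute implied constants. For $\gamma\in(1/2,1)$, we have $m^\star=\Theta(1+\log_+(n/L))$, with constants depending only on $\gamma$.

*Proof:* Put $\ell=\min\{L,\log(1/\gamma)\}$.

*Lower bound.* Let $\mathcal R_\gamma$ be attainable, with $\gamma\le1/2$. Clearly $m\ge1$, and (9) gives $\log_+(n/L)=O(m\log(1/\gamma))$. The rows are distinct by Lemma 5.1, so $n\le(2^{L+1}+1)^m$ and $\log n\le3mL$. Together these give $\log_+(n/L)=O(m\ell)$. For $\gamma>1/2$, use $\mathcal R_{1/2}\subset\mathcal R_\gamma$.

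*Upper bound.* Take $W=hI_n$. Deleting rows preserves addressability. By Theorem 4.2, it thus suffices to find a $\mu$-addressable matrix with $L$-bit gains, at least $n$ rows, and $\mu<(1-\gamma)/(1+\gamma)$.

First take $\mu=\min\{1/4,(1-\gamma)/2\}$, $k=\lceil1/\mu\rceil$, and $p=1+\lfloor L/\log k\rfloor$. Apply part 1 of Lemma 4.4 with $\lceil n/p\rceil+1$ rows, and stack $p$ copies using part 3. The entries have magnitude at most $k^{p-1}\le2^L$. The number of columns is $O(1+\log_+(n/L))$, with a constant depending only on $\mu$. This settles the case $\gamma>1/2$. It also settles the case $\gamma\le1/2$ with $\ell<16$, where $\mu=1/4$.

If $\ell\ge16$, apply part 2 with

$$q=2^{\lfloor\ell/4\rfloor},\qquad d=\big\lceil32\,(1+\log_+(n/L))/\ell\big\rceil.$$

Since $4q^2\le2^\ell\le1/\gamma$,

$$\mu=1-\frac1{2q^2}\le1-2\gamma<\frac{1-\gamma}{1+\gamma}.$$

Stack $1+\lfloor L/2\rfloor$ copies using part 3, where now $k=2$. The entries are at most $q^22^{L/2}\le2^L$. Since $\log q\ge\ell/8$, there are at least $(L/2)\,2^{d\ell/32}\ge n$ rows. The number of columns, $2d+1$, has the required order. ∎

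## VI. Case Studies: The Biological Examples of [1]

The rodent model in [1] has four nodes and an input matrix of rank four. It is fully actuated, as Proposition 3.2 requires.

The arousal model has $n=15$ and $m=1$. For exact data satisfying [1, Assumption 1], the LMIs of [1, Theorem 5.4] are therefore infeasible, whatever $W$ and $B$ are. Even mere convergence to every reference in $\mathcal R_{1/2}$ would require a neutral network. By Proposition 5.2, its largest and smallest input gains would have to differ in magnitude by a factor of at least $3^{14}$. These conclusions concern the full state over a cube of references. They do not rule out regulating the scalar arousal level, or one specially chosen reference.

## VII. Conclusions and Future Work

We have shown that asymptotic stabilization of a cube of references takes $n$ inputs, so the guarantees of [1] cannot be extended to underactuated networks. For convergence to a fixed central cube with $L$-bit gains, the best networks need $\Theta(1+\log_+(n/L))$ inputs, and they are necessarily neutral. Longer horizons, stronger inputs, and slower decay cannot improve this order.

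Three questions remain open: the sharp constants in Theorem 5.8, the dependence on $\gamma$ as $\gamma\to1$, and the corresponding lower bound for approximate regulation of networks that are not neutral.

## References

[1] X. Wang, D. Duong-Tran, and J. Cortés, "Data-driven stabilization of unknown linear-threshold network dynamics," arXiv:2504.19950, 2025.

[2] E. Nozari and J. Cortés, "Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[3] A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo, "Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning," arXiv:2604.00119, 2026.

[4] E. D. Sontag and H. J. Sussmann, "Complete controllability of continuous-time recurrent neural networks," *Systems & Control Letters*, vol. 30, 1997.

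[5] C. Tamekue, R. Chen, and S. Ching, "On the control of recurrent neural networks using constant inputs," arXiv:2410.17199, 2024.

[6] L. Sun, W.-K. Ching, S. Azuma, and T. Akutsu, "On the observability and controllability of Leaky-ReLU networks," arXiv:2608.09059, 2026.

[7] H. S. Seung, "How the brain keeps the eyes still," *Proc. National Academy of Sciences*, vol. 93, 1996.

[8] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, 1996.

[9] S. Shahrokhi, A. Mahadev, and A. T. Becker, "Algorithms for shaping a particle swarm with a shared control input using boundary interaction," arXiv:1609.01830, 2016.

[10] J. W. Forrester, "Digital information storage in three dimensions using magnetic cores," *J. Applied Physics*, vol. 22, 1951.

[11] G. Constantine, "A load-sharing matrix switch," *IBM J. Research and Development*, vol. 2, 1958.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*. Birkhäuser, 1983.

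[13] J. Dunagan and S. Vempala, "Optimal outlier removal in high-dimensional spaces," *J. Computer and System Sciences*, vol. 68, 2004.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
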